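# Stacking Linear and Quantile Pools: The Minimax CRPS Regret Exponent Is 1/2 at Every Fixed Depth from Three On

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic forecasts can be combined by averaging distribution functions (a linear pool) or quantile functions (a quantile pool). A recent weather forecasting paper proves $O(N\ln T)$ CRPS regret over $T$ rounds against the best linear pool of $N$ experts, but its strongest model stacks one kind of pool on the other. We ask what guarantee survives stacking, for bounded outcomes and with no limit on the number of pools in a layer. For every fixed $N\ge2$ and every fixed depth of at least three, the minimax regret is $\sqrt T$ up to polylogarithmic factors. The lower bound needs only two experts and i.i.d. data. Depth three is the threshold: at depth two and fixed $N$, the regret is $O(T^{1/2-1/(2N)}\ln T)$, and it is $\Omega(T^{1/2-1/(N-4)})$ when $N\ge7$. Finally, competing with all linear pools after shrinking them towards their medians by a fixed factor forces linear regret in the worst case.

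## 1 Introduction & Context

Anonymous (2027), which we call the source paper, combines weather models online under the continuous ranked probability score (CRPS). For outcomes in $[a,b]$, its theorem bounds the regret against the best fixed mixture of $N$ experts by $\frac{(b-a)(N-1)}2\ln T+O(1)$. Its best empirical model goes beyond that class. It averages the *quantiles* of several inputs, one of which is already a learned mixture, and then shifts the result and rescales it about its median. The theorem does not cover this model.

A natural way to strengthen the theorem is to compete with every such layered combination, with the architecture and all weights chosen in hindsight. Repeating one operation costs nothing, since a mixture of mixtures is a mixture. Alternating the two operations might also seem harmless. All weights are convex, and the mean of the final forecast remains a fixed weighted average of the experts' means.

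We show that alternation changes the rate. Three layers on two experts are enough to simulate aggregation over $T$ orthogonal predictors, up to a polylogarithmic loss of signal. No learner can then have regret much below $\sqrt T$. We also show that this is the worst that any fixed number of layers can do, however wide they are.

Section 2 defines the problem and states the results. Section 3 constructs the hard instances, Section 4 discusses the bounds, and Section 5 lists what remains open. Earlier work and all proofs are in the Appendix.

## 2 Problem Formulation & Theoretical Results

**Forecasts and observations.** All outcomes and distributions are on $[0,1]$. On $[a,b]$, every regret is multiplied by $b-a$. In round $t\in[T]$ the learner sees the experts' CDFs $x_t=(F_{1,t},\dots,F_{N,t})$, issues any CDF $\hat F_t$, and observes $y_t$. We write $q_F$ for the quantile function of $F$, $\delta_z$ for a point mass, and $\|\cdot\|_2$ for the norm of $L^2[0,1]$.

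**Loss.** The CRPS has a threshold form and a quantile form (Gneiting & Ranjan, 2011):

$$\mathrm{CRPS}(F,y)=\int_0^1\big(F(z)-\mathbf 1\{z\ge y\}\big)^2dz=2\int_0^1\big(\mathbf 1\{y\le q_F(\alpha)\}-\alpha\big)\big(q_F(\alpha)-y\big)\,d\alpha. \tag{1}$$

If $y$ has CDF $P$, then

$$\mathbb E\,\mathrm{CRPS}(F,y)=\|F-P\|_2^2+\int_0^1P(1-P). \tag{2}$$

**Stacks.** A *rule* maps an input $x$ to a CDF. For a class $\mathcal C$ of rules, let $\mathsf L\mathcal C$ consist of all linear pools $x\mapsto\sum_jp_jf_j(x)$. Here the $f_j$ are any finitely many members of $\mathcal C$, and $p$ is a probability vector that does not depend on $x$. Define $\mathsf Q\mathcal C$ in the same way, except that the output has quantile function $\sum_jp_jq_{f_j(x)}$.

Let $\mathcal S_0$ contain the $N$ rules that copy an expert. The *stacks of depth at most $D$* are

$$\mathcal S_D=\mathsf L\mathcal S_{D-1}\cup\mathsf Q\mathcal S_{D-1}.$$

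The source paper's comparator class is $\mathsf L\mathcal S_0$. The minimax regret against $\mathcal C$ is

$$R_T(\mathcal C)=\inf_{\text{learner}}\ \sup_{(x_t,y_t)_{t\le T}}\Big[\sum_{t\le T}\mathrm{CRPS}(\hat F_t,y_t)-\inf_{f\in\mathcal C}\sum_{t\le T}\mathrm{CRPS}(f(x_t),y_t)\Big].$$

Our algorithm predicts the *integrated* CDF on the grid $\{i/T:0\le i\le T\}$. It uses finite lists $\mathcal A_0,\dots,\mathcal A_J$ of maps from inputs to $\mathbb R^{T+1}$, which approximate stacks with increasing accuracy. The lists, and a number $H$ controlling their sizes, are constructed in Appendix A.2 and do not depend on the data.

---

**Algorithm 1** Multiscale aggregation of integrated CDFs

**Require:** horizon $T$, lists $\mathcal A_0,\dots,\mathcal A_J$, number $H$.

For $l\in[J]$, set $\mathcal B_l=\{u-u':u\in\mathcal A_l,\ u'\in\mathcal A_{l-1}\}$ and $\kappa_l=\frac{4^l}6\sqrt{H/T}$. Initialize $w_l(h)=1$ for $h\in\mathcal B_l$. In each round $t$:

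1. Receive $x_t$ and set $s_l(h)=4\kappa_l\|h(x_t)\|_\infty$. Reading $\tanh(0)/0$ as $1$, form
$$V_{t,l}=\frac{\sum_{h\in\mathcal B_l}w_l(h)\,\frac{\tanh s_l(h)}{s_l(h)}\,h(x_t)}{\sum_{h\in\mathcal B_l}w_l(h)},\qquad V_t=\sum_{l=1}^JV_{t,l}.$$
2. Let $G$ be the Euclidean projection of $\big(T(V_t[i]-V_t[i-1])\big)_{i\in[T]}$ onto $\mathcal K=\{G:0\le G_1\le\dots\le G_T\le1\}$. **Output** the CDF equal to $G_i$ on $[\frac{i-1}T,\frac iT)$.
3. Receive $y_t$. Let $e_i$ be the average of $\mathbf 1\{z\ge y_t\}$ over the $i$th interval. Put $c_i=G_i-e_i$ and $c_0=c_{T+1}=0$. Set $\gamma_t[i]=2(c_i-c_{i+1})$ for $0\le i\le T$.
4. Update $w_l(h)\leftarrow w_l(h)\exp\big(-\kappa_l\langle\gamma_t,h(x_t)\rangle\big)/\cosh s_l(h)$.

---

**Theorem 1 (Regret against stacks).** *Let $N\ge2$ and $T\ge2$. There are an absolute constant $C$, and constants $c_N,C_N>0$ depending only on $N$, such that the following hold.*

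*(i) For every $D\ge3$,*
$$R_T(\mathcal S_D)\ \ge\ \frac{\sqrt T}{2048\,(2\lceil\log_2T\rceil)^{7/2}}-2.$$

*(ii) For every $D\ge1$,*
$$R_T(\mathcal S_D)\ \le\ (C\ln T)^{3D/2+1}\sqrt{T\ln N}.$$

*(iii) At depth two, $R_T(\mathcal S_2)\le C_N\,T^{\frac12-\frac1{2N}}\ln T$.*

*(iv) If $N\ge7$, then $R_T(\mathcal S_2)\ge R_T(\mathsf{QL}\mathcal S_0)\ge c_N\,T^{\frac12-\frac1{N-4}}-2$.*

*The lower bounds hold in expectation for i.i.d. pairs $(x_t,y_t)$ whose law depends on $T$. They also apply to randomized learners.*

Thus $R_T(\mathcal S_D)=T^{1/2+o(1)}$ for fixed $N\ge2$ and $D\ge3$. This remains true if the depth grows as $D=o(\ln T/\ln\ln T)$. By (iii), the exponent is strictly smaller at depth two.

The source paper's recalibration step behaves differently from pooling. For $s\in(0,1)$, let $\mathcal M_s$ consist of the rules with quantile function
$$q(\tfrac12)+s\big(q(\alpha)-q(\tfrac12)\big),\qquad q=q_{f(x)},\quad f\in\mathsf L\mathcal S_0.$$
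This is that step, with scale $s$ and no shift, applied to a linear pool.

**Proposition 2 (Rescaling about the median).** *For $N\ge2$ and $s\in(0,1)$, we have $R_T(\mathcal M_s)\ge(1-s)T/4$.*

## 3 Data and Constructions

Both lower bounds in Theorem 1 use the same design. We specify comparators $f_\sigma$, indexed by $\sigma\in[-1,1]^n$. In each round we independently draw a seed $\xi$, which determines the input $x$, and a hidden fair sign $\varepsilon$ independent of $\xi$. The outcome then has CDF $P^\varepsilon$, where
$$\tfrac12(P^++P^-)=P:=f_0(x).$$
Nothing predicts better than $P$ in expectation. A comparator chosen in hindsight gains by fitting the signs.

### Instance A: two experts and three layers

Put $m=2\lceil\log_2T\rceil$, $r=2m$ and $\rho=1-\frac1{2r}$. Then $\rho^r\ge\frac12$.

**Experts.** The seed $\xi$ is uniform on $\{0,1\}^r$. Define the nondecreasing sequence
$$v_j=0\quad(j\le0),\qquad v_j=\frac{j-1+\xi_j}r\quad(1\le j\le r),\qquad v_j=1\quad(j>r).$$
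Let $Z$ be geometric, with $\mathbb P(Z=j)=\rho^{j-1}(1-\rho)$ for $j\ge1$. Expert 1 reports $\delta_0$. Expert 2 reports the law of $v_Z$ given $\xi$. Any further experts copy expert 1.

**First layer.** For an integer $k\ge0$, take the linear pool with weight $\rho^k$ on expert 2 and the rest on expert 1. By memorylessness, it is the law of $v_{Z-k}$.

**Second layer.** Consider the sets $A\subset[r]$ of size $m$ that are invariant under $i\mapsto r+1-i$. Their number is
$$n=\binom m{m/2}\ge2^{m/2}\ge T.$$
Let $g_A$ be the equally weighted quantile pool of the first-layer pools with $k=r-i$, $i\in A$. Each $v_{Z-k}$ is nondecreasing in $Z$, so $g_A(x)$ is the law of

$$Y_A=\frac1m\sum_{i\in A}v_{Z-r+i}. \tag{3}$$

Also let $g_*$ be the equally weighted quantile pool of experts 1 and 2. It has an atom of mass at least $\rho^r\ge\frac12$ at the point $\frac12$.

**Third layer.** Let $f_\sigma$ be the linear pool with weight $\frac14$ on $g_*$, weight $\frac{1+\sigma_A}{4n}$ on each $g_A$, and the remaining weight on expert 1. The remaining weight is at least $\frac14$, and $f_\sigma\in\mathcal S_3$.

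**Outcomes.** The distribution $P=f_0(x)$ has mass at least $\frac18$ at each of $0$ and $\frac12$. Hence both of the following are CDFs:
$$P^\varepsilon=P+\frac\varepsilon8\,\mathbf 1_{[0,1/2)},\qquad\varepsilon=\pm1.$$

### Instance B: a quantile pool of linear pools

Put $d=N-2\ge5$, $B=4\sqrt2\,\pi^3d^2$, $\ell=\lceil(B\sqrt T)^{1/(d-2)}\rceil$ and $M=d\ell$.

**Experts.** The seed $\xi$ is uniform on $[0,1]^d$. Expert $i\le d$ puts mass $\xi_i$ at $0$ and the rest at $1$. The other two experts report $\delta_0$ and $\delta_1$.

**First layer.** Let $k$ range over the vectors in $[\ell]^d$ whose coordinates have greatest common divisor one. Their number satisfies
$$n\ge\ell^d\Big(1-\sum_{j\ge2}j^{-d}\Big)\ge\frac{\ell^d}2.$$
Take the linear pool with weight $k_i/M$ on expert $i\le d$ and the rest on $\delta_1$. Its quantile function is $\mathbf 1\{\alpha>\tau_k\}$, where $\tau_k=\langle k,\xi\rangle/M$.

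**Second layer.** Let $f_\sigma(x)$ have quantile function
$$q_\sigma(\alpha)=\frac\alpha2+\sum_k\frac{1+\sigma_k}{4n}\,\mathbf 1\{\alpha>\tau_k\},$$
where the unused weight is on $\delta_0$. The function $\alpha$ is a uniform limit of averages of steps $\mathbf 1\{\alpha>\tau\}$, each of which comes from a linear pool of $\delta_0$ and $\delta_1$. So $f_\sigma$ is a limit of rules in $\mathsf{QL}\mathcal S_0$, and by (1) the infimum of the loss over that class is at most the loss of $f_\sigma$.

**Outcomes.** The function $q_0(\alpha)-\alpha/2$ is nondecreasing. Therefore $P=f_0(x)$ is $2$-Lipschitz and $P(q_0(\alpha))=\alpha$. Set
$$\zeta(\alpha)=\frac{\sin(2\pi M\alpha)}{2\pi M},\qquad P^\varepsilon=P-\varepsilon\,\zeta\circ P.$$
The maps $\alpha\mapsto\alpha\mp\zeta(\alpha)$ are nondecreasing and $2$-Lipschitz, and they fix $0$ and $1$. Hence each $P^\varepsilon$ is a $4$-Lipschitz CDF.

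## 4 Results

For fixed $N\ge2$, the bounds are as follows.

| Comparator class | Minimax regret |
|---|---|
| One linear pool (source paper) | $O(\ln T)$ |
| Depth two, $N\ge7$ | from $T^{1/2-1/(N-4)}$ to $T^{1/2-1/(2N)}\ln T$, up to constants |
| Any fixed depth $D\ge3$ | $\sqrt T$, up to polylogarithmic factors |
| One linear pool shrunk towards its median | $\Theta(T)$ |

**Why the rate jumps.** One CDF can store many bits at different quantile levels. In Instance A, linear pools move chosen bits to a common level, and a quantile pool adds them. Integrating the resulting CDF applies a hinge function to their sum, and a hinge correlates with parity. So $O(\ln T)$ stored bits give $T$ orthogonal features for the last layer to combine.

**Why it then stops growing.** Linear pools average integrated CDFs, and quantile pools average their Legendre transforms. That transform is nonexpansive in the supremum norm. Averages can be sparsified in this norm at only a logarithmic cost in the dimension, so another layer adds only logarithmic factors.

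**Scope.** The polynomial lower bounds in Theorem 1 need width that grows with $T$. For a single fixed architecture, rounding the weights and aggregating gives $O(\ln T)$ regret. The source paper freezes its inner mixture, whereas our comparators optimize every layer. Our results therefore limit extensions of its theorem and do not conflict with its experiments. The constants matter only at long horizons, and Algorithm 1 is not computationally efficient.

## 5 Conclusion

The logarithmic guarantee for forecast mixtures cannot be extended to stacks of unrestricted width. From depth three on, the best possible exponent is $1/2$ at every fixed depth, already for two experts. We have not determined the exact exponent at depth two, the sharp logarithmic factors, or the rate when depth is unrestricted.

## AI use statement

This article, including its proofs, was written by an AI model. No numerical experiments were run.

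# Appendix

## A Proofs of Theorem 1 and Proposition 2

We first place the problem among earlier results. We then state five lemmas, deduce the main results from them, and prove the lemmas last.

### A.1 Literature Review and Motivation

V'yugin & Trunov (2019) proved that the CRPS is mixable. The source paper uses mixability to compete with all linear pools; see also Dhanuka et al. (2026). Berrisch & Ziel (2021) study online quantile pooling. Lichtendahl et al. (2013) compare the two pools, and Taylor & Meng (2023) interpolate between them. These analyses concern one combining layer. Hasson et al. (2023) give batch guarantees for selecting among stacked ensembles. We know of no earlier minimax regret bounds for alternating pools of unrestricted width.

Several of our tools are established:

- Convex aggregation of many orthogonal predictors has a square-root rate (Tsybakov, 2003).
- Correlation between a hinge and parity is used by Goel et al. (2019).
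- Lemma 5 is Maurey's sampling method applied at several scales. Convex hulls in Banach spaces are treated by Carl et al. (1999), and Jacot et al. (2024) use the same telescoping sample in a Hilbert norm. Daniely & Granot (2019) propagate short descriptions through network layers.
- Algorithm 1 combines online chaining (Gaillard & Gerchinovitz, 2015) with a second-order update in the spirit of Cesa-Bianchi et al. (2007).
- Proposition 2 embeds the classical binary-search adversary for thresholds (Littlestone, 1988).

The new steps are producing many orthogonal features from a fixed number of experts by convex pooling alone, and controlling alternating pools through Legendre duality.

### A.2 Auxiliary results, and proofs of the main results

We use four published facts.

**(F1)** For any $n$ forecasting strategies on $[0,1]$, the aggregating algorithm has CRPS regret at most $\frac12\ln n$ against the best one (V'yugin & Trunov, 2019).

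**(F2)** Suppose that in each round the losses of $n$ actions lie in an interval of length $w$. Exponential weights then has regret at most $w\sqrt{(T/2)\ln n}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

**(F3)** There is an absolute $C_0\ge1$ such that independent centered random vectors in $\mathbb R^k$, $k\ge3$, satisfy
$$\mathbb E\Big\|\sum_iX_i\Big\|_\infty^2\le C_0\ln k\,\sum_i\mathbb E\|X_i\|_\infty^2.$$
This is Nemirovski's inequality (Dümbgen et al., 2010).

**(F4)** The functions $\Phi_F(z)=\int_0^zF$ and $\Psi_F(\alpha)=\int_0^\alpha q_F$ are conjugate (Ogryczak & Ruszczyński, 2002):
$$\Psi_F(\alpha)=\max_{z\in[0,1]}\big(\alpha z-\Phi_F(z)\big),\qquad\Phi_F(z)=\max_{\alpha\in[0,1]}\big(\alpha z-\Psi_F(\alpha)\big).$$

For odd $T$, let $\beta_T=2^{-(T-1)}\binom{T-1}{(T-1)/2}$. The usual central binomial estimates give $(2T)^{-1/2}\le\beta_T\le T^{-1/2}$.

**Lemma 3 (Majority votes).** *Let $T$ be odd and let $(\xi_t,\varepsilon_t)$ be drawn as in Section 3. Let $\chi_1,\dots,\chi_n$ be $\pm1$-valued functions of the seed with $\mathbb E\chi_k\chi_l=0$ for $k\ne l$. Set $\sigma_k=\operatorname{sign}\sum_t\varepsilon_t\chi_k(\xi_t)$. Then, for every $t$,*
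$$\mathbb E[\varepsilon_t\sigma_k\mid\xi_t,\varepsilon_t]=\beta_T\,\chi_k(\xi_t).$$
*Moreover, if $u_k(\xi)\in L^2[0,1]$ and $\|u_k(\xi)\|_2\le1$, then*
$$\mathbb E\Big\|\frac1n\sum_k\sigma_ku_k(\xi_t)\Big\|_2^2\le\frac1n+\frac1T.$$

**Lemma 4 (Parities from two experts).** *In Instance A, let $S_A$ be the sum of the seed's bits in $A$, and let $\chi_A=(-1)^{S_A+m/2-1}$. Then*
$$\mathbb E\Big[\chi_A\int_0^{1/2}g_A(x)(z)\,dz\Big]\ge\frac1{64\sqrt2\,m^{7/2}}.$$

For a map $v$ from inputs to $\mathbb R^{T+1}$ and a sequence $\mathbf x=(x_1,\dots,x_T)$, write
$$\|v\|_{\mathbf x}^2=\frac1T\sum_t\|v(x_t)\|_\infty^2.$$
Call a class $\mathcal V$ of maps into $[0,1]^{T+1}$ **$(H,J)$-listable** if there are lists $\mathcal A_0=\{0\},\mathcal A_1,\dots,\mathcal A_J$ of maps into $\mathbb R^{T+1}$ such that, for every $j\le J$:

- $\ln|\mathcal A_j|\le H4^j$;
- for every $v\in\mathcal V$ and every $\mathbf x$, some $u\in\mathcal A_j$ has $\|v-u\|_{\mathbf x}\le2^{-j}$.

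The choice of $u$ may depend on $\mathbf x$, but the lists may not. This is what allows an online learner to use them.

**Lemma 5 (Convex hulls).** *Let $\lambda=C_0\ln(T+1)$. If $\mathcal V$ is $(H,J)$-listable with $J\ge1$, then $\operatorname{conv}\mathcal V$ is $(296\lambda J^2H,\,J-1)$-listable.*

Write $\phi(F)=(\Phi_F(i/T))_{i=0}^T$ and $\psi(F)=(\Psi_F(i/T))_{i=0}^T$.

**Lemma 6 (Linearization).** *In Algorithm 1, $\|\gamma_t\|_1\le4$, and every CDF $F$ satisfies*
$$\mathrm{CRPS}(\hat F_t,y_t)-\mathrm{CRPS}(F,y_t)\le\langle\gamma_t,V_t-\phi(F)\rangle+\frac1{4T}.$$

**Lemma 7 (One scale).** *In Algorithm 1, suppose $\ln|\mathcal B_l|\le2H4^l$. If $h\in\mathcal B_l$ has $\|h\|_{\mathbf x}\le3\cdot2^{-l}$ on the realized inputs, then*
$$\sum_t\langle\gamma_t,V_{t,l}-h(x_t)\rangle\le24\sqrt{HT}.$$

**Proof of Theorem 1.** We begin with a step shared by (i) and (iv). Suppose first that $T$ is odd, and choose $\sigma$ as in Lemma 3. Given the past and $\xi_t$, the outcome $y_t$ has CDF $P_t=f_0(x_t)$. By (2), no learner has smaller expected loss than $P_t$. The expected regret is therefore at least $\sum_t\Gamma_t$, where
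$$\Gamma_t=\mathbb E\big[\mathrm{CRPS}(P_t,y_t)-\mathrm{CRPS}(f_\sigma(x_t),y_t)\big].$$
To evaluate $\Gamma_t$, condition on all seeds and signs. Then $\sigma$ is fixed and $y_t$ has CDF $P_t^{\varepsilon_t}$.

*Part (i).* Use Instance A with the parities $\chi_A$, which are centered and pairwise orthogonal. The CDF of $\delta_0$ is identically one, so
$$\Delta_t:=f_\sigma(x_t)-P_t=\frac1{4n}\sum_A\sigma_A\big(g_A(x_t)-1\big).$$
By (2) and Lemmas 3 and 4,
$$\Gamma_t=\frac14\,\mathbb E\Big[\varepsilon_t\int_0^{1/2}\Delta_t\Big]-\mathbb E\|\Delta_t\|_2^2\ \ge\ \frac{\beta_T}{16}\cdot\frac1{64\sqrt2\,m^{7/2}}-\frac1{16}\Big(\frac1n+\frac1T\Big).$$
Since $n\ge T$, summing over $t$ gives
$$\sum_t\Gamma_t\ge\frac{\sqrt T}{2048\,m^{7/2}}-\frac18.$$
If $T$ is even, apply the argument to the first $T-1$ rounds of the same instance. The last round lowers the regret by at most one, and $\sqrt{T-1}\ge\sqrt T-1$. This proves (i).

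*Part (iv).* Use Instance B, and set $\chi_k=\operatorname{sign}\cos(2\pi\langle k,\xi\rangle)$. Distinct positive integer vectors with greatest common divisor one are linearly independent. Hence every nontrivial Fourier coefficient of the law of $(\langle k,\xi\rangle,\langle k',\xi\rangle)$ modulo one vanishes, and this pair is uniform on the torus. In particular, the $\chi_k$ are centered and pairwise orthogonal.

Let $\Delta_t=q_\sigma-q_0=\frac1{4n}\sum_k\sigma_k\mathbf 1\{\alpha>\tau_k\}$, evaluated at $\xi_t$. If $y\sim P^\varepsilon$, the function
$$v\mapsto2\,\mathbb E\big[(\mathbf 1\{y\le v\}-\alpha)(v-y)\big]$$
has derivative $2(P^\varepsilon(v)-\alpha)$. This derivative is $8$-Lipschitz and equals $-2\varepsilon\zeta(\alpha)$ at $v=q_0(\alpha)$. The quantile form of (1) now gives
$$\Gamma_t\ge2\,\mathbb E\Big[\varepsilon_t\int_0^1\zeta\Delta_t\Big]-4\,\mathbb E\|\Delta_t\|_2^2.$$
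Also
$$\int_{\tau_k}^1\zeta=\frac{\cos(2\pi\langle k,\xi\rangle)-1}{(2\pi M)^2},\qquad\mathbb E\big|\cos(2\pi\langle k,\xi\rangle)\big|=\frac2\pi.$$
Lemma 3 therefore yields
$$\sum_t\Gamma_t\ge\frac{T\beta_T}{4\pi^3M^2}-\frac T{4n}-\frac14\ge\frac{\sqrt T}{B\ell^2}-\frac T{2\ell^d}-\frac14\ge\frac{\sqrt T}{2B\ell^2}-\frac14.$$
The last step uses $\ell^{d-2}\ge B\sqrt T$. Since $\ell^2\le4(B^2T)^{1/(d-2)}$ and $d-2=N-4$, this proves (iv) for odd $T$. Even $T$ is handled as before.

*Part (ii).* Put $J=\lceil\log_2T\rceil$. We may assume $D\le J$, because otherwise the claimed bound exceeds $T$ for a large enough absolute $C$. Define the discrete Legendre transform by
$$(\Lambda v)[j]=\max_{0\le i\le T}\Big(\frac{ij}{T^2}-v[i]\Big).$$
It is nonexpansive in $\|\cdot\|_\infty$, and it maps the convex set $\{v\in[0,1]^{T+1}:v[0]=0\}$ into itself. The functions maximized in (F4) are $1$-Lipschitz, so

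$$\|\Lambda\phi(F)-\psi(F)\|_\infty\le\frac1T,\qquad\|\Lambda\psi(F)-\phi(F)\|_\infty\le\frac1T. \tag{4}$$

Let $\mathcal V_0$ contain the $N$ maps $x\mapsto\phi(F_i)$, and set
$$\mathcal V_k=\operatorname{conv}(\mathcal V_{k-1})\ \cup\ \Lambda\operatorname{conv}(\Lambda\mathcal V_{k-1}).$$
Linear pools average $\phi$, and quantile pools average $\psi$. By (4) and induction, every $f\in\mathcal S_D$ has a $v\in\mathcal V_D$ with

$$\sup_x\|v(x)-\phi(f(x))\|_\infty\le\frac{2D}T. \tag{5}$$

The class $\mathcal V_0$ is $(\ln N,J+D)$-listable. Applying $\Lambda$ preserves listability: apply it to every list other than $\mathcal A_0$. Taking the union of two classes at most doubles $H$, because $H\ge\ln2$. Using Lemma 5 at each layer, and $J+D\le2J$, we find that $\mathcal V_D$ is $(H,J)$-listable with
$$H=(2368\,\lambda J^2)^D\ln N.$$
Run Algorithm 1 with these lists.

Fix the realized sequence and $f\in\mathcal S_D$, and take $v$ from (5). Choose $u_l\in\mathcal A_l$ with $\|v-u_l\|_{\mathbf x}\le2^{-l}$. The increments $u_l-u_{l-1}$ satisfy the hypothesis of Lemma 7 and sum to $u_J$. Hence
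$$\sum_t\langle\gamma_t,V_t-u_J(x_t)\rangle\le24J\sqrt{HT}.$$
Replacing $u_J$ by $v$ costs at most $4T2^{-J}\le4$. Replacing $v$ by $\phi\circ f$ costs at most $8D$. By Lemma 6, the regret against $f$ is at most
$$24J\sqrt{HT}+8D+5.$$
Both $J$ and $\lambda$ are $O(\ln T)$, so (ii) follows.

*Part (iii).* Consecutive pools of the same kind merge, so $\mathcal S_2=\mathsf{LQ}\mathcal S_0\cup\mathsf{QL}\mathcal S_0$. Fix one of these two classes. Represent forecasts by CDFs if the outer pool is linear, and by quantile functions otherwise. In this representation, the outer pool is an ordinary convex combination. By (1), the loss is convex and has subgradients bounded pointwise by $2$.

Let $r_p(x)$ represent the inner pool with weights $p$. The $L^1$ distance between two CDFs equals the $L^1$ distance between their quantile functions. Thus
$$\|r_p(x)-r_{p'}(x)\|_{L^1}\le\|p-p'\|_1.$$
Round every inner weight vector to a probability vector with entries in $T^{-1}\mathbb Z$. This changes the cumulative loss by at most $2N$ and leaves at most $(T+1)^N$ vectors.

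Let $k=\lceil T^{1/(2N)}\rceil$, and group these vectors by the value of $(\lfloor kp_i\rfloor)_{i<N}$. There are $n\le(k+1)^{N-1}$ nonempty cells, each of $\ell^1$ diameter at most $2N/k$. The comparator now has the form
$$\sum_c\nu_c\sum_{p\in c}\mu_c(p)\,r_p,$$
where $\nu$ and each $\mu_c$ are probability vectors. Round $\nu$ to a probability vector with entries in $(nT)^{-1}\mathbb Z$. This costs at most $2$ and leaves at most $(nT+1)^n$ choices.

For each choice of $\nu$, run a strategy that predicts $\sum_c\nu_c\sum_{p\in c}w_{t,c}(p)\,r_p(x_t)$. It updates each $w_{t,c}$ by exponential weights with losses $\langle\nabla_t,r_p(x_t)\rangle$, where $\nabla_t$ is a subgradient at this strategy's own prediction. Within a cell these losses differ by at most $4N/k$. By convexity, (F2) and $\sum_c\nu_c=1$, the regret of this strategy against every $(\mu_c)_c$ is at most
$$\frac{4N}k\sqrt{\frac{TN\ln(T+1)}2}.$$
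Finally, aggregate the strategies for both classes and all $\nu$ using (F1). This adds at most $\frac12\ln\big(2(nT+1)^n\big)$. The total is at most a constant depending on $N$ times
$$k^{N-1}\ln T+\frac{\sqrt{T\ln T}}k,$$
which proves (iii). ∎

**Proof of Proposition 2.** Let $y_1,\dots,y_T$ be independent fair bits, and set
$$\tau_t=\sum_{j<t}y_j2^{-j}+2^{-t},\qquad p=\sum_{j\le T}y_j2^{-j}+2^{-T-1}.$$
Then $p>\tau_t$ if $y_t=1$, and $p<\tau_t$ if $y_t=0$.

In round $t$, experts 1 and 2 report distributions on $\{0,1\}$ with masses $(1-\tau_t)/2$ and $(2-\tau_t)/2$ at $1$. Any other experts copy expert 1. These reports depend only on earlier outcomes. By (2), every learner has expected loss at least $\frac14$ per round.

The linear pool with weights $(1-p,p)$ has mass $\frac12+\frac12(p-\tau_t)$ at $1$, so its median is $y_t$. After shrinking, it has one atom at $y_t$ and one atom of mass below $\frac12$ at distance $s$ from $y_t$. Its CRPS is therefore at most $s/4$ in every round. ∎

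### A.3 Proofs of Auxiliary results

**Proof of Lemma 3.** For $k\ne l$, the signs $\varepsilon\chi_k(\xi)$ and $\varepsilon\chi_l(\xi)$ are centered and uncorrelated, hence independent. The sums
$$U_k=\sum_{t'\ne t}\varepsilon_{t'}\chi_k(\xi_{t'})$$
are therefore pairwise independent simple random walks, jointly independent of $(\xi_t,\varepsilon_t)$.

Each walk has an even number of steps and ends at zero with probability $\beta_T$. On that event $\sigma_k=\varepsilon_t\chi_k(\xi_t)$. Otherwise $\sigma_k=\operatorname{sign}U_k$, which is symmetric. This proves the first claim.

Given $(\xi_t,\varepsilon_t)$, the signs $\sigma_k$ and $\sigma_l$ are independent. Thus
$$\big|\mathbb E[\sigma_k\sigma_l\mid\xi_t,\varepsilon_t]\big|=\beta_T^2\le\frac1T\qquad(k\ne l).$$
Expanding the squared norm, the diagonal terms contribute at most $1/n$ and the others at most $1/T$. ∎

**Proof of Lemma 4.** By (3), the integral equals $\mathbb E_Z(\frac12-Y_A)_+$. Symmetry of $A$ gives $\frac1m\sum_{i\in A}i=\frac{r+1}2$. There are three cases.

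- If $Z<r$, then $v_{Z-r+i}\le(i-1)/r$ for every $i\in[r]$. Thus $Y_A<\frac12$ for every seed, and $(\frac12-Y_A)_+$ is affine in $\xi$.
- If $Z>r$, then $v_{Z-r+i}\ge i/r$. Thus $Y_A>\frac12$ and the contribution is zero.
- If $Z=r$, then $\frac12-Y_A=(m/2-S_A)/(mr)$.

A parity of $m\ge2$ bits is orthogonal to all affine functions, so only the last case contributes. Its probability is $\rho^{r-1}(1-\rho)\ge\frac1{4r}$.

Taking the coefficient of $w^{m/2}$ in $(1-w)^m\cdot w/(1-w)^2$ gives
$$\sum_{j=0}^m(-1)^j\binom mj\Big(\frac m2-j\Big)_+=(-1)^{m/2-1}\binom{m-2}{m/2-1}.$$
Consequently,
$$\mathbb E\big[\chi_A(m/2-S_A)_+\big]=\frac{\beta_{m-1}}4\ge\frac1{4\sqrt{2m}}.$$
Multiplying by $\frac1{4r}\cdot\frac1{mr}$ and substituting $r=2m$ proves the lemma. ∎

**Proof of Lemma 5.** The zero map serves at level $0$. Fix $1\le j\le J-1$ and put
$$n_l=\lceil36\lambda(j+1)\rceil\,4^{j+1-l},\qquad1\le l\le j+1.$$
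Let the new level-$j$ list contain every map of the form

$$\sum_{l=1}^{j+1}\frac1{n_l}\sum_{k=1}^{n_l}h_{l,k},\qquad h_{l,k}\in\mathcal A_l-\mathcal A_{l-1}. \tag{6}$$

This list does not depend on the inputs. The logarithm of its size is at most
$$\sum_{l=1}^{j+1}n_l\cdot2H4^l=8(j+1)\lceil36\lambda(j+1)\rceil H4^j\le296\lambda J^2H4^j.$$

Now fix $\mathbf x$ and $v=\sum_ip_iv_i\in\operatorname{conv}\mathcal V$. Choose $u_{i,l}\in\mathcal A_l$ with $\|v_i-u_{i,l}\|_{\mathbf x}\le2^{-l}$. Form a random element $U$ of (6) by taking $h_{l,k}=u_{I,l}-u_{I,l-1}$, with an independent index $I\sim p$ for each pair $(l,k)$.

By telescoping, $\mathbb EU=\sum_ip_iu_{i,j+1}$, which is within $2^{-j-1}$ of $v$. Each $h_{l,k}$ has norm at most $3\cdot2^{-l}$, so it is within $6\cdot2^{-l}$ of its mean. Apply (F3) at each $x_t$ and average over $t$:
$$\mathbb E\|U-\mathbb EU\|_{\mathbf x}^2\le\lambda\sum_{l=1}^{j+1}\frac{36\cdot4^{-l}}{n_l}\le4^{-j-1}.$$
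Some realization of $U$ is therefore within $2^{-j}$ of $v$. ∎

**Proof of Lemma 6.** Extend both $G$ and $e$ by $0$ at index $0$ and by $1$ at index $T+1$. Each is then nondecreasing with total variation one. Their difference is $c$, so $\|\gamma_t\|_1\le4$.

Let $\bar F_i=T\big(\phi(F)[i]-\phi(F)[i-1]\big)$ be the average of $F$ over the $i$th interval, and let $|\cdot|$ denote the Euclidean norm. At most one $e_i$ lies strictly between $0$ and $1$. Therefore
$$\mathrm{CRPS}(\hat F_t,y_t)=\frac{|G-e|^2}T+\frac1T\sum_ie_i(1-e_i)\le\frac{|G-e|^2}T+\frac1{4T}.$$
Jensen's inequality gives $\mathrm{CRPS}(F,y_t)\ge|\bar F-e|^2/T$.

Let $V'$ be the vector projected in step 2. Since $e\in\mathcal K$, the projection satisfies $\langle G-e,V'-G\rangle\ge0$. Hence
$$\frac{|G-e|^2-|\bar F-e|^2}T\le\frac2T\langle G-e,G-\bar F\rangle\le\frac2T\langle G-e,V'-\bar F\rangle.$$
Summation by parts shows that the last expression equals $\langle\gamma_t,V_t-\phi(F)\rangle$. ∎

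**Proof of Lemma 7.** For $|z|\le s$, convexity of the exponential gives
$$\frac{e^{-z}}{\cosh s}\le1-z\,\frac{\tanh s}s.$$
Since $\|\gamma_t\|_1\le4$, this applies to every weight update. Thus, in round $t$, the total weight at level $l$ is multiplied by at most
$$1-\kappa_l\langle\gamma_t,V_{t,l}\rangle\le\exp\big(-\kappa_l\langle\gamma_t,V_{t,l}\rangle\big).$$
The total weight starts at $|\mathcal B_l|$, and its final value is at least the final weight of $h$. Taking logarithms and using $\ln\cosh s\le s^2/2$, we obtain
$$\sum_t\langle\gamma_t,V_{t,l}-h(x_t)\rangle\le\frac{\ln|\mathcal B_l|}{\kappa_l}+8\kappa_lT\|h\|_{\mathbf x}^2\le\frac{2H4^l}{\kappa_l}+72\,\kappa_lT4^{-l}=24\sqrt{HT}.\qquad∎$$
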